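# THE BROWNIAN BRIDGE LIMIT FOR SAMPLING A FINITE POPULATION UNDER AN ARBITRARY EXCHANGEABLE PRIOR

Claude

*Autonomous unpublished manuscript*

Lo (1986) showed that, under a Dirichlet-multinomial prior, the standardized posterior of the population distribution tends to a Brownian bridge. The convergence holds along every sequence of samples whose empirical distributions approach a given continuous $F$, as the numbers of sampled and unsampled units grow. We characterize the exchangeable priors having this property, for any $F$, in the supremum norm over orthants or over any countable Vapnik–Chervonenkis class closed under intersection. It is necessary and sufficient that, at one level, the Bayes intervals centered at the sample proportions be asymptotically no longer than those of simple random sampling, uniformly over the class and along all such sequences. For every exchangeable prior, the worst limiting distance from the bridge lies between $\beta$ and $2\beta$, where $\beta$ is the worst limiting norm of the standardized posterior mean. For finitely many categories, with one superpopulation prior and $F$ in the open simplex, the condition is translated into one on the prior measure. Some singular priors satisfy it.

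*Key words and phrases.* Finite population, exchangeable prior, predictive distribution, Bernstein–von Mises theorem, Brownian bridge.

**1. Introduction.** Scott (1971) obtained a normal limit for the posterior distribution of a finite population with finitely many categories, for a wide class of priors. Lo (1986, Theorem 3.1) allowed variables in $[0,1]^q$ and obtained a Brownian bridge, but only for the Dirichlet-multinomial prior. Later functional limit theorems cover the finite population Bayesian bootstrap (Lo (1988)), exchangeable weights (Præstgaard and Wellner (1993)), Dirichlet and Pitman–Yor processes (James (2008), Ray and van der Vaart (2021), Franssen and van der Vaart (2022)), normalized generalized gamma processes (Zhang and Hu (2022)) and certain priors on densities (Castillo and Nickl (2014)). These use the particular structure of the prior or of the weights. For general exchangeable sequences, Berti, Pratelli and Rigo (2004) and Berti, Crimaldi, Pratelli and Rigo (2009) studied the distance between the predictive and empirical distributions. Berti, Crimaldi, Pratelli and Rigo (2011) and Fortini and Petrone (2023) gave sufficient predictive conditions for conditional normality in finite dimensions, for almost all data generated by the prior.

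In this note we give necessary and sufficient conditions for Lo's conclusion among all exchangeable priors, and two-sided bounds on the error when it fails. As in Lo's theorem, the statements concern *every* sequence of samples whose empirical distributions tend to $F$. The prior may change with the population size and need not extend to an infinite sequence.

Section 2 relates the posteriors at two sample sizes and shows that tightness forces exponential tails. Section 3 contains the main results. Theorem 3.1 determines the distance from the bridge within a factor of two. Theorem 3.2 shows that an inequality for pointwise intervals at a single level is equivalent to the whole functional limit. The corollaries treat Bayes bands, the uniqueness of the limit and Scott's categorical case. The last yields a counterexample to a conjecture of Berti, Crimaldi, Pratelli and Rigo (2009).

Several ideas are borrowed. The martingale decomposition (2.6) is standard in the predictive literature above, and the stopping argument in Theorem 2.2 is that of John and Nirenberg (1961). Exact characterizations of a prior by a linear posterior mean or median are due to Diaconis and Ylvisaker (1979) and Barnes, Dytso, Liu and Poor (2024). The differential inequalities for a smoothed prior are in the spirit of Brown (1971), and the study of conditional inequalities for coverage goes back to Buehler (1959).

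**2. The posterior distribution.** Let $R$ be a complete separable metric space. Let $\mathcal C$ be a countable Vapnik–Chervonenkis class of Borel sets, closed under intersection, and put $\|y\|=\sup_{A\in\mathcal C}|y(A)|$. The main example is the class of lower orthants with rational corners, for which $\|\cdot\|$ is the uniform norm of distribution functions. The population is $X_1,\dots,X_N$, the sample is $x=(X_1,\dots,X_n)$, and $m=N-n$.

DEFINITION 2.1. An *exchangeable prior* consists, for each $N$, of predictive kernels $\tilde F_k=\tilde F_{N,k}(x_1,\dots,x_k;\cdot)$, $0\le k<N$, with the following property. For every $n<N$ and $x\in R^n$, the variables $X_{n+1},\dots,X_N$ generated from $x$ by these kernels are exchangeable.

Thus a version of the posterior is fixed for every sample. No relation between different values of $N$ is assumed. The Dirichlet-multinomial prior has $\tilde F_k=(\alpha+\sum_1^k\delta_{X_i})/(\alpha(R)+k)$.

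Write $P,E$ for probability and expectation given $x$, and $P_k,E_k$ for those given $X_1,\dots,X_k$. Let $\hat F_k$, $\hat F_{n,k}$ and $G_k$ be the empirical distributions of the $X_i$ with $i\le k$, $n<i\le k$ and $i>k$, respectively. Put $G=G_n$ and $H_N=\hat F_N$. With $s_k^2=1/k-1/N$ and $\kappa_k=k^2s_k^2=k(N-k)/N$, define for $1\le k<N$

$$Y_k=\frac{H_N-\hat F_k}{s_k}=\kappa_k^{1/2}(G_k-\hat F_k),\qquad b_k=E_kY_k=\kappa_k^{1/2}(\tilde F_k-\hat F_k).\tag{2.1}$$

The process $Y_n$ is Lo's $Y_{mn}$. Note that $\frac12\min(k,N-k)\le\kappa_k\le\min(k,N-k)$. Put $\kappa=\kappa_n$ and, for $k\ge n$,

$$c_k=s_k/s_n,\qquad d_k=(1-c_k^2)^{1/2},\qquad w_k=c_k^2-c_{k+1}^2=\{k(k+1)s_n^2\}^{-1}.$$

The weights $w_n,\dots,w_{N-1}$ decrease, sum to one and are at most $1/\kappa$. Also $d_k^2=(k-n)N/(km)$. It follows that

$$k-n\ge\kappa d_k^2,\qquad N-k\ge\kappa_k\ge\kappa c_k^2,\qquad \|\hat F_k-\hat F_n\|\le d_k^2,\qquad \sum_{j=k}^{N-1}\frac{w_j}{c_j}\le2c_k.\tag{2.2}$$

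For $n<k<N$ and $r=k-n$, let

$$Z_k=\Big(\frac{rm}{m-r}\Big)^{1/2}(\hat F_{n,k}-G),\qquad W_k=\Big(\frac{nr}{k}\Big)^{1/2}(\hat F_{n,k}-\hat F_n).$$

Whatever the prior, given $G$ the process $Z_k$ is the standardized error of a simple random sample from the $m$ unobserved values. The process $W_k$ is known after $k$ observations. Enlarging the sample acts on these processes as a rotation.

THEOREM 2.1. *For every exchangeable prior, every sample and $n<k<N$,*

$$Y_k=c_kY_n-d_kZ_k,\qquad W_k=d_kY_n+c_kZ_k.\tag{2.3}$$

*Consequently,*

$$Y_k-b_k=-(Z_k-E_kZ_k)/d_k,\tag{2.4}$$

$$Y_n=b_k/c_k+V_k,\qquad V_k=(E_kZ_k-c_k^2Z_k)/(c_kd_k).\tag{2.5}$$

*Moreover, with $V_n=Y_n-b_n$, we have $Y_n=M+D$, where*

$$M=\sum_{k=n}^{N-1}\frac{\delta_{X_{k+1}}-\tilde F_k}{(k+1)s_n}=\sum_{k=n}^{N-1}w_kV_k,\qquad D=\sum_{k=n}^{N-1}\frac{w_k}{c_k}\,b_k.\tag{2.6}$$

PROOF. From $NH_N=n\hat F_n+mG$ and $k\hat F_k=n\hat F_n+r\hat F_{n,k}$ we get

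$$H_N-\hat F_k=ns_k^2(G-\hat F_n)-(r/k)(\hat F_{n,k}-G).$$

The first identity in (2.3) follows since $r^2/(ks_k)^2=d_k^2\,rm/(m-r)$. The second follows since $d_k^2\kappa=c_k^2\,rm/(m-r)=nr/k$.

By (2.3), $Z_k=c_kW_k-d_kY_k$. Subtracting conditional expectations gives (2.4), and inserting (2.4) in $c_kY_n=Y_k+d_kZ_k$ gives (2.5).

Finally, sum the increments $\hat F_{k+1}-\hat F_k=(\delta_{X_{k+1}}-\hat F_k)/(k+1)$ and use (2.1). This gives $Y_n=M+D$ with the first expression for $M$. Hence $M=\sum w_k(Y_n-b_k/c_k)$, which is the second expression. □

We need two known facts. First, let $\mathbb G_j$ be the empirical process of $j$ iid observations from a law $Q$, and put

$$\varepsilon(\gamma,j_0)=\sup_{j\ge j_0}\ \sup_Q\ E\sup_{Q(A\triangle A')\le\gamma}|\mathbb G_j(A)-\mathbb G_j(A')|.$$

There is a constant $K$, depending only on $\mathcal C$, such that

$$\sup_{j,Q}E\|\mathbb G_j\|^2\le K^2,\qquad \lim_{\gamma\downarrow0}\lim_{j_0\to\infty}\varepsilon(\gamma,j_0)=0\tag{2.7}$$

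(van der Vaart and Wellner (1996, Theorems 2.6.4, 2.8.3 and 2.14.1)). Second, a convex function of a vector sample sum has no larger expectation without replacement than with replacement (Hoeffding (1963); van der Vaart and Wellner (1996, Proposition A.1.9)).

Since $r(\hat F_{n,k}-G)=-(m-r)(G_k-G)$, the process $Z_k$ is the empirical process of a sample of size $\min(r,m-r)$ drawn from $G$ without replacement, multiplied by a constant of modulus at most $2^{1/2}$. Therefore

$$E(\|Z_k\|\mid G)\le2K,\qquad E\|G_k-G\|\le K(N-k)^{-1/2},\tag{2.8}$$

and $EZ_k(A)^4$ is bounded by an absolute constant.

Now fix a probability $F$ on $R$.

DEFINITION 2.2. An *$F$-sequence* is a sequence of triples $(N,n,x)$ with $n\to\infty$, $m\to\infty$ and $\|\hat F_n-F\|\to0$. The samples need not be nested. The prior is *tight at $F$* if $\|Y_n\|$ is bounded in posterior probability along every $F$-sequence.

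For orthants and continuous $F$, the condition $\|\hat F_n-F\|\to0$ is Lo's condition $\hat F_n\Rightarrow F$. Let $U_\delta$ be the set of triples with $\kappa\ge1/\delta$ and $\|\hat F_n-F\|\le\delta$. For a real function $T$ of the triple, put

$$\overline{\lim}_F\,T=\inf_{\delta>0}\ \sup_{U_\delta}T.$$

This is the largest upper limit of $T$ along an $F$-sequence, and some $F$-sequence attains it.

THEOREM 2.2. *If the prior is tight at $F$, there are $a,\delta>0$ such that, on $U_\delta$,*

$$P\Big\{\max_{n\le k\le N}\|\hat F_k-\hat F_n\|>ts_n\Big\}\le3e^{-at},\qquad t\ge0.\tag{2.9}$$

*In particular, along every $F$-sequence, each moment of $\|Y_n\|$ is bounded, $E\|G-F\|\to0$, and $\max_{k\ge n}\|\hat F_k-F\|\to0$ in probability.*

PROOF. There are $L\ge1$ and $\delta_0\le1$ with $P\{\|Y_n\|>L\}\le1/4$ on $U_{\delta_0}$. Otherwise, triples in $U_{1/j}$ with $P\{\|Y_n\|>j\}>1/4$ would contradict tightness. Take $\delta=\delta_0^2/4$ and a triple in $U_\delta$. We claim that, for $n\le k\le N$,

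$$P_k\{\|H_N-\hat F_k\|>Ls_n\}\le1/4\quad\text{whenever }\|\hat F_k-\hat F_n\|\le\delta_0/2.\tag{2.10}$$

If $\kappa_k\ge1/\delta_0$, this holds because $s_k\le s_n$. If not, then $\min(k,N-k)<2/\delta_0\le\kappa^{1/2}\le k$. So $N-k<\kappa^{1/2}$ and $\|H_N-\hat F_k\|\le(N-k)/N\le\kappa^{1/2}/n=s_n$.

Let $\tau_0=n$. Let $\tau_{j+1}$ be the first $k>\tau_j$ with $\|\hat F_k-\hat F_{\tau_j}\|>2Ls_n$, or $\infty$ if there is none. One observation moves $\hat F_k$ by at most $1/n\le s_n$. Hence $\|\hat F_k-\hat F_n\|\le3jLs_n$ for $k\le\min(\tau_j,N)$. If $3(j+1)Ls_n\le\delta_0/2$, we may apply (2.10) at $\tau_{j+1}$ and at $\tau_j$ to obtain

$$\tfrac34P\{\tau_{j+1}<\infty\}\le P\{\tau_j<\infty,\ \|H_N-\hat F_{\tau_j}\|>Ls_n\}\le\tfrac14P\{\tau_j<\infty\}.$$

Thus $P\{\tau_j<\infty\}\le3^{-j}$ when $3jLs_n\le\delta_0/2$.

For $t<1/s_n$, the choice $j=\lfloor\delta_0t/(6L)\rfloor$ gives (2.9) with $a=\delta_0\log3/(6L)$. For $t\ge1/s_n$ the probability is zero. The last assertions follow from $s_n\to0$ and $G-\hat F_n=\kappa^{-1/2}Y_n$. □

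Tightness of the whole process can be read from a single one-dimensional summary. Let $Q_p(\cdot)$ denote the lower posterior $p$-quantile, $0<p<1$. For functions of $Y_k$ it is computed under $P_k$.

PROPOSITION 2.1. *Let $t_n(A)$ be one of $b_n(A)$, $Q_p(Y_n(A))$ and $Q_p(|Y_n(A)|)$. If $\overline{\lim}_F\|t_n\|<\infty$, the prior is tight at $F$.*

PROOF. Let $p_0=\min(p,1-p)$. If $t$ is the mean or $p$-quantile of an integrable $\xi$, or the $p$-quantile of $|\xi|$, Markov's inequality gives $|E\xi|\le|t|+E|\xi-E\xi|/p_0$. Hence, by (2.4),

$$|b_k(A)|\le|t_k(A)|+2E_k|Z_k(A)|/(p_0d_k).\tag{2.11}$$

Suppose $\|t_n\|\le L$ on $U_\delta$, where $\delta\le1$. Along an $F$-sequence choose $k$ with $d_k^2\to\delta/2$, which is possible since $w_j\le1/\kappa\to0$. By (2.2), eventually every continuation of the sample to size $k$ lies in $U_\delta$. Then (2.5), (2.8) and (2.11) give

$$E\|Y_n\|\le\frac{L}{c_k}+\frac{4K}{c_kd_k}\Big(1+\frac1{p_0}\Big),$$

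which is bounded. □

**3. The large-sample posterior distribution.** Let $B$ be the $F$-Brownian bridge, the tight centered Gaussian process on $\mathcal C$ with covariance $F(A\cap A')-F(A)F(A')$. Put $\sigma_A^2=F(A)(1-F(A))$. Let $\phi$ be the standard normal density and $z_p$ its $p$-quantile.

We write $\to_L$ for convergence in distribution, which for processes is in $\ell^\infty(\mathcal C)$. Convergence to a tight limit can be realized as convergence of the norm of the difference to zero in probability, on a space carrying copies of the populations (van der Vaart and Wellner (1996, Theorem 1.10.4)).

We first show that $M$ tends to a bridge whenever the posterior is consistent. Its tightness comes from the second expression in (2.6).

LEMMA 3.1. *For any exchangeable prior and any sequence of triples with $m,n\to\infty$ and $E\|G-F\|\to0$, we have $M\to_LB$.*

PROOF. The martingale increments in (2.6) are bounded by $\kappa^{-1/2}$. Their conditional covariances at $A,A'$ sum to

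$$\sum_k\frac{k}{k+1}\,w_k\{\tilde F_k(A\cap A')-\tilde F_k(A)\tilde F_k(A')\}.$$

Since $\tilde F_k=E_kG_k$, (2.2) and (2.8) give

$$\sum_kw_kE\|\tilde F_k-F\|\le E\|G-F\|+2K\kappa^{-1/2}\to0.$$

So the covariances converge in probability to those of $B$. The martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)) yields convergence of the finite-dimensional distributions.

Put $\omega_\gamma(y)=\sup\{|y(A)-y(A')|:F(A\triangle A')\le\gamma\}$. For $n<k<N$, (2.5), Jensen's inequality and (2.8) give

$$E\omega_\gamma(V_k)\le2E\omega_\gamma(Z_k)/(c_kd_k)\le8K/(c_kd_k).$$

We have $c_k^{3/2}+d_k^{3/2}\ge1$, $w_k=c_k^2-c_{k+1}^2$ and $w_k\le w_{k-1}=d_k^2-d_{k-1}^2$. Therefore

$$\sum_{n<k<N}\frac{w_k}{(c_kd_k)^{3/2}}\le\sum_{n<k<N}w_k(c_k^{-3/2}+d_k^{-3/2})\le2\int_0^1u^{-3/4}\,du=8.$$

Also $w_n\|V_n\|\le\kappa^{-1/2}$. Hence, for every small $\eta>0$,

$$E\omega_\gamma(M)\le2\kappa^{-1/2}+64K\eta^{1/2}+16\max_{c_kd_k\ge\eta}E\omega_\gamma(Z_k).\tag{3.1}$$

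If $c_kd_k\ge\eta$, then $\min(r,m-r)\ge\eta^2\kappa$ by (2.2). Closure under intersection gives $|(G-F)(A\triangle A')|\le4\|G-F\|$. Comparison with sampling with replacement now yields

$$E\omega_\gamma(Z_k)\le2\varepsilon(2\gamma,\eta^2\kappa)+4K\,P\{\|G-F\|>\gamma/4\}.$$

In (3.1), take the upper limit along the sequence, then let $\gamma\to0$, and then $\eta\to0$. By (2.7), $M$ is asymptotically equicontinuous. Since $\mathcal C$ is totally bounded for $F(A\triangle A')$, the lemma follows. □

The next lemma turns an inequality valid for all samples into a family of inequalities for one limit law.

LEMMA 3.2. *Let the prior be tight at $F$. Take an $F$-sequence, and sets $A\in\mathcal C$ varying along it, with $\sigma_A\to\sigma>0$ and $Y_n(A)/\sigma\to_L\xi$. Put $\nu(dy)=P\{\xi\in dy\}/\phi(y)$.*

*Let $\psi$ have finitely many discontinuities and satisfy $|\psi(v)|\le C(1+v^2)$. Suppose that, for some $\delta$ and all sufficiently late terms of the sequence, $E_k\psi(Y_k(A)/\sigma)\le0$ whenever $(N,k,(X_1,\dots,X_k))\in U_\delta$. Then, for each $0<c<1$,*

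$$\int\psi\Big(\frac{y-u}{c}\Big)\phi\Big(\frac{y-u}{c}\Big)\nu(dy)\le0\quad\text{for almost every }u.\tag{3.2}$$

PROOF. Choose $k$ with $c_k\to c$, and put $d=(1-c^2)^{1/2}$. By (2.2), $r$, $m-r$ and $\kappa_k$ tend to infinity. Given $G$, the variable $Z_k(A)$ is a centered and scaled hypergeometric variable, with

$$E(Z_k(A)^2\mid G)=\frac{m}{m-1}\,G(A)(1-G(A)).\tag{3.3}$$

This tends to $\sigma^2$ in probability, by Theorem 2.2. A standardized hypergeometric law is asymptotically normal when the variance of the count diverges (Hájek (1960)). Since $Y_n$ is a function of $G$, we get $(Y_n(A),Z_k(A))/\sigma\to_L(\xi,\zeta)$, with $\zeta$ standard normal and independent of $\xi$.

By Theorem 2.2 the enlarged sample lies in $U_\delta$ with probability tending to one. By (2.3), $EY_k(A)^4$ is bounded. Let $f\ge0$ be bounded and continuous. Since $W_k$ is known at time $k$,

$$\limsup E[\psi(Y_k(A)/\sigma)f(W_k(A)/\sigma)]\le0.$$

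Using (2.3) and uniform integrability, we obtain $E[\psi(c\xi-d\zeta)f(d\xi+c\zeta)]\le0$.

Given $\xi=y$, change variables from $\zeta$ to $w=d\cdot y+c\zeta$, and put $v=cy-d\cdot\zeta=(y-d\cdot w)/c$. Then $\phi(y)\phi(\zeta)=\phi(v)\phi(w)$, so the last inequality reads

$$c^{-1}\int f(w)\phi(w)\Big\{\int\psi(v)\phi(v)\,\nu(dy)\Big\}\,dw\le0.$$

As $f$ is arbitrary, (3.2) follows. □

Define, with values in $[0,\infty]$,

$$\beta=\overline{\lim}_F\,\kappa^{1/2}\|\tilde F_n-\hat F_n\|,\qquad \rho=\overline{\lim}_F\,\sup_{A\in\mathcal C}\{EY_n(A)^2-\sigma_A^2\}^+.\tag{3.4}$$

The bias $\beta=\overline{\lim}_F\|b_n\|$ involves only the prediction of one further unit. The number $\rho$ is the worst excess of the posterior mean squared error of a sample proportion over its value under simple random sampling, on the standardized scale.

Let $\Delta$ be the infimum of those $t$ for which, along every $F$-sequence, $Y_n$ can be coupled with $B$ so that $P\{\|Y_n-B\|>t\}\to0$. If there is no such $t$, put $\Delta=\infty$.

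THEOREM 3.1. *For every exchangeable prior and every $F$,*

$$\beta\le\Delta\le2\beta,\qquad \beta^2\le\rho\le\Delta+\Delta^2.\tag{3.5}$$

*These quantities are finite if and only if the prior is tight at $F$.*

PROOF. By Proposition 2.1 and Theorem 2.2, tightness is equivalent to $\beta<\infty$.

*Proof of $\Delta\le2\beta$.* Suppose $\beta<\infty$. Given $\eta>0$, choose $\delta$ with $\|b_n\|\le\beta+\eta$ on $U_\delta$. Along an $F$-sequence, with probability tending to one, $\|\hat F_k-F\|\le\delta$ for all $k\ge n$. On this event, by (2.2), the terms of $D$ with $\kappa_k\ge1/\delta$ contribute at most $2(\beta+\eta)$ to $\|D\|$.

The other terms have $\|b_k\|\le\delta^{-1/2}$ and $c_k\le(\delta\kappa)^{-1/2}$, so they contribute at most $2/(\delta\kappa^{1/2})$. Thus

$$\|Y_n-M\|\le2\beta+o_P(1).\tag{3.6}$$

Lemma 3.1 applies by Theorem 2.2, and gives $\Delta\le2\beta$.

*Proof of $\beta\le\Delta$ and $\rho\le\Delta+\Delta^2$.* Suppose $\Delta<t<\infty$. The prior is then tight, so $E\|Y_n\|^4$ is bounded along every $F$-sequence. The couplings therefore satisfy $\limsup E\|Y_n-B\|^2\le t^2$. Hence $\limsup\|b_n\|\le t$, and $EY_n(A)^2\le(\sigma_A+t)^2+o(1)$ uniformly in $A$. Now use $\sigma_A\le1/2$ and let $t\downarrow\Delta$.

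*Proof of $\beta^2\le\rho$.* Suppose $\rho<\infty$. Then $\beta<\infty$ and the prior is tight. Choose an $F$-sequence and sets $A$ with $|b_n(A)|\to\beta$ and $\sigma_A\to\sigma$. If $\sigma=0$, the assertion follows from $b_n(A)^2\le EY_n(A)^2$.

If $\sigma>0$, pass to a subsequence with $Y_n(A)/\sigma\to_L\xi$. Then $\beta=\sigma|E\xi|$ by uniform integrability. Fix $a>\rho^{1/2}/\sigma$ and apply Lemma 3.2 with $\psi(v)=v^2-1-a^2$. For $c<1$, the function $h(u)=\int\phi((y-u)/c)\,\nu(dy)$ is smooth and positive, and (3.2) says that $c^2h''\le a^2h$. Variation of constants gives, for all real $u$,

$$0<h(u)\le h(0)\cosh(au/c)+(c/a)h'(0)\sinh(au/c).$$

Letting $u\to\pm\infty$ shows that $|h'(0)|\le(a/c)h(0)$. As $c\uparrow1$, dominated convergence gives $h(0)\to1$ and $h'(0)\to E\xi$. Hence $|E\xi|\le a$, and so $\beta\le\rho^{1/2}$. □

THEOREM 3.2. *For every exchangeable prior, every $F$ and every fixed $p\in(0,1)$, the following are equivalent.*

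(a) *$Y_n\to_LB$ along every $F$-sequence.*

(b) *$\beta=0$.*

(c) *$\rho=0$.*

(d) *$\overline{\lim}_F\sup_{A\in\mathcal C}|Q_p(Y_n(A))-z_p\sigma_A|=0$.*

(e) *$\overline{\lim}_F\sup_{A\in\mathcal C}\{Q_p(|Y_n(A)|)-z_{(1+p)/2}\,\sigma_A\}\le0$.*

*When they hold, there are couplings along every $F$-sequence with $E\|Y_n-B\|^j\to0$ for all $j\ge1$.*

PROOF. Statement (a) implies $\Delta=0$. By (3.5) this is equivalent to (b) and to (c). By (3.6) and Lemma 3.1, (b) implies (a). The assertion about moments follows from Theorem 2.2.

Under (a), $Y_n(A)\to_LN(0,\sigma^2)$ whenever $\sigma_A\to\sigma$. The limit has unique quantiles, also for $\sigma=0$. This gives (d) and (e).

Now assume (d) or (e). The prior is tight by Proposition 2.1. Choose an $F$-sequence and sets $A$ with $|b_n(A)|\to\beta$ and $\sigma_A\to\sigma$. We show that $\beta=0$.

Suppose $\sigma=0$, and choose $k$ with $c_k^2\to1/2$. By (3.3), $Z_k(A)\to0$ in mean square. By the hypothesis and Theorem 2.2, the relevant quantile $t_k(A)$ tends to zero in probability. Then (2.11) and (2.5) give $Y_n(A)\to0$ in probability, and uniform integrability gives $\beta=0$.

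Suppose $\sigma>0$, and pass to a subsequence with $Y_n(A)/\sigma\to_L\xi$. Let $\nu$ be as in Lemma 3.2. Let $\chi\ge0$ be smooth and supported in $[-1,1]$, and put $g=\chi*\nu\ge0$. Convolving (3.2) with $\chi$ gives

$$\int\psi(v)\phi(v)g(u+cv)\,dv\le0\quad\text{for all }u\text{ and all }0<c<1.\tag{3.7}$$

Each derivative of $g$ is bounded by a multiple of $\exp\{(|u|+1)^2/2\}$. So, for bounded $\psi$, the left side of (3.7) may be expanded by Taylor's formula as $c\to0$.

Under (e), put $z=z_{(1+p)/2}$. Lemma 3.2 applies to $\psi(v)=p-1\{|v|\le z'\}$ for every $z'>z$. By dominated convergence, (3.7) also holds for $z'=z$. For this $\psi$,

$$\int\psi\phi=\int v\psi\phi=0,\qquad \int v^2\psi\phi=\int(v^2-z^2)\psi\phi>0.$$

Dividing (3.7) by $c^2$ and letting $c\to0$ gives $g''\le0$. A nonnegative concave function on the whole line is constant.

Under (d), Lemma 3.2 applies to $p-1\{v\le z'\}$ for $z'>z_p$, and to $1\{v\le z'\}-p$ for $z'<z_p$. So (3.7) holds with equality for $\psi(v)=p-1\{v\le z_p\}$. Here $\int\psi\phi=0$ and $\int v\psi\phi=\phi(z_p)>0$. Dividing by $c$ and letting $c\to0$ gives $g'=0$.

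In both cases $\chi*\nu$ is constant for every $\chi$. Hence $\nu$ is a multiple of Lebesgue measure, and $\xi$ is standard normal. Thus $\beta=\sigma|E\xi|=0$. □

For the Dirichlet-multinomial prior, $\|b_n\|\le\alpha(R)n^{-1/2}$. So $\beta=0$ at every $F$, and Theorem 3.1 of Lo (1986) is a special case.

To interpret (e), recall the level $p$ interval of simple random sampling,

$$\hat F_n(A)\pm z_{(1+p)/2}\Big\{\frac{1-n/N}{n}\,\hat F_n(A)(1-\hat F_n(A))\Big\}^{1/2}.\tag{3.8}$$

Condition (e) says that the level $p$ Bayes interval with the same center is no longer than (3.8), up to $o(s_n)$, uniformly in $A$ and along every $F$-sequence. Thus no exchangeable prior can shorten these intervals by an amount of order $s_n$ for some samples without lengthening them for other samples or sets.

COROLLARY 3.1. *Let $R=[0,1]$, let $\mathcal C$ consist of the intervals $[0,t]$ with rational $t$, let $F$ be continuous, and suppose $\beta<\infty$. Put $\Lambda(\lambda)=1-2\sum_{j\ge1}(-1)^{j+1}e^{-2j^2\lambda^2}$ for $\lambda>0$, and $\Lambda(\lambda)=0$ otherwise. Along every $F$-sequence,*

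$$\Lambda(\lambda-2\beta)\le\liminf P\{\|Y_n\|\le\lambda\}\le\limsup P\{\|Y_n\|\le\lambda\}\le\Lambda(\lambda+2\beta).$$

*Also, $s_n^{-1}\int t\,(H_N-\hat F_n)(dt)$ can be coupled within $2\beta+o_P(1)$ of a centered normal variable having the variance of $F$.*

PROOF. Use (3.6), Lemma 3.1 and the identity $\int t\,Y_n(dt)=-\int_0^1Y_n([0,t])\,dt$. □

Hence $\hat F_n\pm(\lambda+2\beta)s_n$ is a large-sample Bayes band of level at least $\Lambda(\lambda)$. If (e) holds at one level, Lo's bands and intervals for the mean are asymptotically exact at all levels.

Suppose next that the kernels do not depend on $N$. By de Finetti's theorem, given $x$ the further observations are iid from a random probability $H_\infty$, the superpopulation. Put $T_n=n^{1/2}(H_\infty-\hat F_n)$. The bridge is then the only limit that can hold along all sequences.

COROLLARY 3.2. *Suppose the kernels do not depend on $N$. Then* (a) *holds if and only if $T_n$ converges in distribution to some tight limit along every sequence of samples with $n\to\infty$ and $\|\hat F_n-F\|\to0$. The limit is then $B$.*

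PROOF. By (2.1) and (2.7),

$$E\|Y_n-(m/N)^{1/2}T_n\|=\kappa^{1/2}E\|G-H_\infty\|\le K(n/N)^{1/2}.\tag{3.9}$$

Taking $N=n^2$ shows that (a) implies $T_n\to_LB$.

Conversely, suppose the limits exist. Interlacing two sequences shows that they all have the same law. By (3.9) the prior is tight. Let $e$ be the mean of the limit, and put $C_n=n^{1/2}(\tilde F_n-\hat F_n)=(N/m)^{1/2}b_n$. Taking $N=n^2$ and using Theorem 2.2 for uniform integrability, we get $\|C_n-e\|\to0$ along every such sequence of samples.

Keep $N=n^2$ and take $k=2n$. Since $EZ_k=0$, (2.3) gives $Eb_k(A)=c_kb_n(A)\to2^{-1/2}e(A)$ for fixed $A$. On the other hand, $\|\hat F_k-F\|\to0$ in probability, so $b_k(A)\to e(A)$ in probability, with bounded second moment. Hence $e=0$. Since $\|b_n\|\le\|C_n\|$ for every $N$, we have $\beta=0$. □

In the categorical case the condition can be stated in terms of the prior measure. Let $R=\{0,\dots,q\}$, and let $\mathcal C$ contain all subsets. Identify a probability with its last $q$ coordinates, use the maximum norm on $\mathbb R^q$, and put $I=[-1,1]^q$.

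COROLLARY 3.3. *In this setting let $H_\infty$ have a prior $\Pi$ that charges the open simplex, and let $F$ lie in the open simplex. Then* (a) *holds if and only if, for every bounded box $J$,*

$$\frac{\Pi(u+\epsilon J)}{\Pi(u+\epsilon I)}\to\frac{\operatorname{vol}J}{\operatorname{vol}I}\quad\text{as }u\to F,\ \epsilon\downarrow0,\tag{3.10}$$

*the denominator being eventually positive.*

PROOF. The posterior law of $T_n$ is proportional to $\ell_n(y)\Pi_n(dy)$. Here $\Pi_n(J)=\Pi(\hat F_n+n^{-1/2}J)$, and $\ell_n$ is the multinomial likelihood divided by its maximum. If $\hat F_n\to F$, then $\ell_n$ converges locally uniformly to a positive multiple of the density of $B$. By Pinsker's inequality, $\ell_n(y)\le e^{-2|y|^2}$.

Suppose (a) holds. By Corollary 3.2 and division by $\ell_n$, the measures $\Pi_n$, suitably normalized, converge vaguely to Lebesgue measure. Given $u\to F$ and $\epsilon\to0$, take $n=\lceil\epsilon^{-2}\rceil$ and a sample with $|\hat F_n-u|\le1/n$. This yields (3.10).

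Conversely, (3.10) makes $\Pi_n/\Pi_n(I)$ converge vaguely to a multiple of Lebesgue measure. It also gives a $\delta>0$ such that

$$0<\Pi(u+2\epsilon I)\le2^{q+1}\Pi(u+\epsilon I)\quad\text{for }|u-F|\le\delta,\ \epsilon\le\delta.$$

Iterate this from $u=\hat F_n$, $\epsilon=n^{-1/2}$ until the radius exceeds $\delta$. For large $n$ the final cube contains $F+\delta I/2$, which has positive mass. Hence $\Pi_n(2^jI)\le C2^{j(q+1)}\Pi_n(I)$ for all $j\ge0$, with $C$ independent of $n$. The Gaussian bound on $\ell_n$ makes the tails negligible, so $T_n\to_LB$. Apply Corollary 3.2. □

REMARK 3.1. There is a singular atomless probability $\pi$ on $[0,1]$, of full support, such that $\pi(J)/\pi(J')\to1$ uniformly over adjacent intervals of equal length, as that length tends to zero (Carleson (1967); see also Aleksandrov, Anderson and Nicolau (1999)). Subdivision into equal intervals shows that $\pi$ satisfies (3.10) at every point of $(0,1)$.

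For binary data with this prior, Corollary 3.3 and Theorem 3.2 therefore give $n^{1/2}\|\tilde F_n-\hat F_n\|\to0$ almost surely. Berti, Crimaldi, Pratelli and Rigo (2009, Section 3.2) conjectured a nonzero stable limit for singular continuous priors. The prior $\pi$ is a counterexample.

The example carries over to Lo's setting. Give $H_\infty([0,\frac12])$ the law $\pi$, and distribute the mass within the two halves of $[0,1]$ by independent Dirichlet processes. Then $\|\tilde F_n-\hat F_n\|$ is at most its binary counterpart plus $O(1/n)$. So (a) holds whenever $0<F([0,\frac12])<1$.

REMARK 3.2. The case $0<\beta<\infty$ occurs, and the inequality in (e) cannot be reversed. Take binary data, $F\{1\}=\frac12$, and prior density proportional to $(\theta-\frac12)^2$. Suppose $2n^{1/2}(\hat F_n\{1\}-\frac12)\to a$ and $m/N\to\tau$. The limit density of $2T_n\{1\}$ is $(y+a)^2\phi(y)/(1+a^2)$. Adding the sampling error of $G$ shows that the limit density of $2Y_n\{1\}$ is

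$$\Big\{1+\frac{2a\tau^{1/2}y+\tau(y^2-1)}{1+a^2}\Big\}\phi(y),$$

read as $\phi(y)$ for infinite $a$. Thus $\beta=\rho=\frac12$, and (a) fails. Yet at every level the centered Bayes interval is asymptotically at least as long as (3.8).

**4. Concluding remarks.** The equivalences concern all $F$-sequences, because the proofs apply the hypothesis to samples enlarged by posterior prediction. We do not claim them for a single sequence, or for almost every iid sequence. For a single sequence with a consistent posterior, Theorem 2.1 and Lemma 3.1 still give $Y_n-D\to_LB$.

We have not determined the best constant in $\Delta\le2\beta$. Nor have we settled whether the Kolmogorov limit for $\|Y_n\|$ alone implies (a). For a population with finitely many strata and independent exchangeable priors, the results apply to each stratum separately.
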